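\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf A Short Proof of the Convergence Rates}
\centerline{\large\bf in the Functional Partial Linear Model}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
Lian's estimator for the functional partial linear model combines kernel smoothing with principal component regression. We derive its consistency and its rate of convergence from one second moment calculation and one inequality for a projection. The proof also improves the term $k_n^2m^{4\alpha+3}$ in the known rate to $k_n^2m^{2\alpha}$. Two standard conditions of kernel regression, missing from the original statement, are made explicit. Examples show that the statement is false without either one.
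\end{quotation}

\section{Introduction}
A partial linear model \cite{engle} lets some covariates act linearly and leaves the effect of the others unspecified. It is commonly fitted by smoothing away the second group of covariates and regressing the residuals on each other.

When the covariates are curves, each of these steps has its own theory. Functional principal component regression is analyzed in \cite{cardot,hall}, and functional kernel regression in \cite{fv}. Lian \cite{lian} put the two together and obtained consistency and rates for both components. His argument takes an error bound from \cite{cardot}, an eigenfunction perturbation bound from \cite{bhatia}, and kernel rates from \cite{fv}. It also uses a bound on the largest smoothing error over the sample, whose proof is only indicated. The rate then comes from a four-term decomposition, estimated coefficient by coefficient.

Our aim is a proof that needs none of these ingredients. It rests on two observations. First, the smoothing error matters only in mean square, where exchangeability controls it. Second, the sample eigenfunctions need not be compared individually with the true ones. It is enough that the first $m$ of them nearly span the first $m/2$ true ones, and this can be read off the eigenvalue equation. Apart from elementary moment inequalities, the only result we quote is Weyl's inequality for eigenvalues.

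The devices have precedents. Splitting the error into noise and a projection of the target is standard for spectral cut-off \cite{engl}, and (\ref{dk}) below is a one-vector form of the inequality of Davis and Kahan \cite{dk}. The closest analysis we know is that of Wahl \cite{wahl} for the purely linear model. He also uses an auxiliary index $r\le m$, but his norm bound compares two projections of rank $r$, whereas we keep the ranks $r$ and $m$ apart. H\"ormann and Kidzi\'nski \cite{hk} obtain consistent prediction in that model without separated eigenvalues. Our treatment of the weights follows Stone \cite{stone} in integrating over the point of evaluation, and (\ref{inv}) is a variant of the binomial inverse moment bound in \cite[Lemma 4.1]{gyorfi}.

Section 2 gives the estimators and the theorems. Section 3 shows why two conditions have to be added to the list in \cite{lian}, and Section 4 concludes. The whole proof is in the Appendix, which does not depend on Section 3.

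\section{Functional partial linear models}
Let $H=L^2([0,1])$. We observe $n$ independent copies $(X_i,T_i,Y_i)$ of $(X,T,Y)\in H\times H\times\mathbb R$, where
\[Y=\langle b,X\rangle+g(T)+\epsilon,\]
$b\in H$, and $\epsilon$ is centered and independent of $(X,T)$. Put $U=X-E(X|T)$, so that $Y-E(Y|T)=\langle b,U\rangle+\epsilon$. Then
\[S=E(U\otimes U)\quad\mbox{and}\quad\Delta=E[U\{Y-E(Y|T)\}]\quad\mbox{satisfy}\quad Sb=\Delta.\]
As in \cite{lian}, $S$ is positive definite throughout. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots>0$, its eigenfunctions $\phi_j$ form an orthonormal basis, and $b=\sum_jb_j\phi_j$.

For a kernel $K$ and a bandwidth $h=h_n$, define (with $0/0=0$)
\[w(t,T_j)=\frac{K(\|t-T_j\|/h)}{\sum_lK(\|t-T_l\|/h)},\qquad w_{ij}=w(T_i,T_j).\]
The residuals $\tilde X_i=X_i-\sum_jw_{ij}X_j$ and $\tilde Y_i=Y_i-\sum_jw_{ij}Y_j$ give
\[\hat S=\frac1n\sum_i\tilde X_i\otimes\tilde X_i,\qquad\hat\Delta=\frac1n\sum_i\tilde X_i\tilde Y_i.\]
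Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\phi_1,\hat\phi_2,\ldots$ be the eigenvalues and orthonormal eigenfunctions of $\hat S$. For a truncation level $m=m_n$, the estimators of \cite{lian} are
\[\hat b=\sum_{j\le m}\frac{\langle\hat\Delta,\hat\phi_j\rangle}{\hat\lambda_j}\hat\phi_j,\qquad
\hat g(t)=\sum_jw(t,T_j)(Y_j-\langle\hat b,X_j\rangle).\]

Write $\mathcal T$ for the support of $T$. We keep the labels of the assumptions in \cite{lian}.
\begin{enumerate}
\item[(A)] $\int EX^4<\infty$, $\epsilon$ has a third moment, and $\mathcal T$ is compact.
\item[(B)] The $\lambda_j$ are distinct.
\item[(C)] $K$ is continuous on $[0,\infty)$ with support $[0,1]$, and $-K'\ge c>0$ on $(0,1)$.
\item[(D)] $g$ and $t\mapsto E(X|T=t)$ are H\"older continuous with exponent $\gamma$.
\item[(E)] $c_0\varphi(h)\le P(\|T-t\|<h)\le c_1\varphi(h)$ for all $t\in\mathcal T$, where $c_0,c_1>0$, $h\to0$ and $n\varphi(h)\to\infty$.
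\item[(F)] $m\to\infty$ and $k_n=o(\lambda_m^2)$, where $k_n=h^\gamma+\{n\varphi(h)\}^{-1/2}$.
\item[(G)] $k_n\sum_{j\le m}\delta_j^{-1}=o(\lambda_m)$, where $\delta_j=\min_{l\le j}(\lambda_l-\lambda_{l+1})$.
\item[(H)] $\lambda_j-\lambda_{j+1}\ge C^{-1}j^{-\alpha-1}$ and $|b_j|\le Cj^{-\beta}$, with $\alpha,\beta>1$.
\end{enumerate}

The kernel results of \cite{fv} on which \cite{lian} relies carry two further hypotheses. We use them in the following weak forms. The second concerns only the point $t\in\mathcal T$ at which $g$ is estimated, which \cite{lian} leaves unspecified.
\begin{enumerate}
\item[(I)] $\psi(h):=\inf_{t\in\mathcal T}EK(\|T-t\|/h)\ge c\varphi(h)$ for some $c>0$.
\item[(J)] $M_n(t):=E\{K(\|T-t\|/h)\|X\|\}\big/EK(\|T-t\|/h)=O(1)$.
\end{enumerate}
Since (C) gives $K(u)\ge c(1-u)$ on $[0,1]$, condition (I) follows from the usual requirement $\int_0^hP(\|T-t\|<u)\,du\ge ch\varphi(h)$ for kernels that vanish at $1$ \cite[Lemma 4.4]{fv}. Condition (J) holds whenever $E(\|X\|\mid T)$ is bounded near $t$.

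\begin{theorem}\label{cons}
Assume (A), (C)--(E) and (I), and let $m\to\infty$ with $k_n=o(\lambda_m)$. Then $\|\hat b-b\|\to0$ in probability, and $\hat g(t)\to g(t)$ in probability at every $t\in\mathcal T$ satisfying (J).
\end{theorem}

\begin{theorem}\label{rate}
If (H) also holds, then $\|\hat b-b\|^2$ and, for the same $t$, $|\hat g(t)-g(t)|^2$ are
\[O_p(k_n^2m^{2\alpha}+m^{-2\beta+1}).\]
\end{theorem}

\begin{remark}\rm
Assumption (F) implies $k_n=o(\lambda_m)$, and $m^{2\alpha}\le m^{4\alpha+3}$. So these results contain the conclusions of Theorems 1 and 2 of \cite{lian}, namely consistency and the rate $O_p(k_n^2m^{4\alpha+3}+m^{-2\beta+1})$. Assumptions (B) and (G) are not used.
\end{remark}

\begin{remark}\rm
Without (I), the same proof gives both theorems with $k_n$ replaced everywhere by $h^\gamma+\{\varphi(h)/n\}^{1/2}/\psi(h)$. Under (I), condition (J) can be dropped if $t$ is an independent copy $T_0$ of $T$. Indeed, the moment bounds in the proof are uniform in $t$, and integrating over $T_0$ first gives $EM_n(T_0)\le K(0)c_1\varphi(h)E\|X\|/\psi(h)=O(1)$.
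\end{remark}

\section{Examples}
We show that the theorems of \cite{lian}, read literally, fail without (I) or without (J). In both examples $K(u)=(1-u)_+$, $g=0$, $\{\phi_j\}$ is the cosine basis and $b_j=j^{-2}$, so $\beta=2$. The variables $\epsilon,\xi_1,\xi_2,\ldots$ are standard normal, $\omega$ is uniform on $(0,1)$, and all are independent. We will have $E(X|T)=0$, so (D) is trivial.

It suffices to find the failure for each fixed $m$ in an unbounded set. By a diagonal argument it persists when $m\to\infty$ slowly enough through that set. For such $m$, (F) and (G) hold and the rate in \cite{lian} is $O_p(m^{-3})$.

\medskip
\noindent\textit{Example 1: (I) cannot be omitted.}
Let $n_q=2^{q^2}$, and let $\theta$ be an independent variable equal to $0$ or $1$ with probabilities $p_0=1/3$ and $p_1=2/3$. For orthonormal vectors $e,e_{q,l}$, put
\[T=\theta e+\sum_{q\ge1}n_q^{-1}e_{q,\lfloor n_q\omega\rfloor},\qquad
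X=p_\theta^{-1/2}\sum_{j\equiv\theta\ ({\rm mod}\ 2)}\lambda_j^{1/2}\xi_j\phi_j.\]
Here $\lambda_j=(3-j/L_s)L_s^{-2}$ for $L_{s-1}<j\le L_s$, where $L_0=0$ and $L_s=2^{2^s}$ for $s\ge1$. Then (A)--(D), (J) and (H) hold, with $\alpha=5$.

Fixing $\theta$ and $\lfloor n_q\omega\rfloor$ cuts $\mathcal T$ into $q$-cells of probability $p_\theta/n_q$. Points in the same $(q-1)$-cell but different $q$-cells are at distance exactly $d_q=(2\sum_{l\ge q}n_l^{-2})^{1/2}$. Thus every small ball is a cell whose level depends only on the radius. For $n_q\le n<n_{q+1}$ take $h=d_q(1+n^{-2})$. Then (E) holds with $\varphi(h)=1/n_{q-1}$.

Now let $n=n_q\to\infty$. The kernel is $1-o(1)$ within a $q$-cell and at most $n^{-2}$ between $q$-cells. So in an occupied cell the weights are uniform on that cell, up to $o(1)$ in total variation. The number of observations in a cell is asymptotically Poisson with mean $p_\theta$. With probability bounded away from zero, the cell of $t$ contains a single observation $i$. If $\hat b$ were consistent, then $\hat g(t)=\epsilon_i+o_p(1)$ on this event. Hence the consistency statement fails.

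The rate for $\hat b$ also fails on its own. Up to $o(1)$ in mean square, $\tilde X_i$ is $X_i$ minus its cell mean. After this replacement, and given the $T_i$, the cells contribute independently to $n\hat S$. A cell with $N$ observations contributes mean $(N-1)_+{\rm Cov}(X|\theta)$ and variance $O(N^2)$. The average of $(N-1)_+$ over the $n$ cells of type $\theta$ tends in probability to $p_\theta-1+e^{-p_\theta}$. Therefore $\hat S\to\sum_jv_j\lambda_j\phi_j\otimes\phi_j$ in probability, where $v_j=1-(1-e^{-p_\theta})/p_\theta$ for $j\equiv\theta$. This factor is below $0.15$ for even $j$ and above $0.27$ for odd $j$.

Fix $m=L_s/2$ with $s\ge2$. In the limit operator, all $m$ odd indices up to $L_s$ have larger eigenvalues than the even index $j_*=L_{s-1}+2=\sqrt{2m}+2$. So $\phi_{j_*}$ is asymptotically orthogonal to $\hat\phi_1,\ldots,\hat\phi_m$, and $\|\hat b-b\|^2\ge j_*^{-4}-o_p(1)$. This is of order $m^{-2}$, which contradicts the rate $m^{-3}$.

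\medskip
\noindent\textit{Example 2: (J) cannot be omitted at a prescribed point.}
Let $T=\omega\phi_1$, $h=n^{-1}\log n$ and $X=\omega^{-1/5}G$, where $G=\sum_jj^{-1}\xi_j\phi_j$. Then (A)--(E), (H) and (I) hold with $\varphi(h)=h$ and $\alpha=2$. Given the $T_i$, the vector $\sum_iw(0,T_i)X_i$ has the law of $\sigma_nG$ with $\sigma_n^2\ge h^{-2/5}/N$, where $N=(1+o_p(1))\log n$ counts the observations in the window. Thus $\sigma_n\to\infty$ in probability.

For fixed $m$, Lemma \ref{mom} and the continuity of simple eigenpairs give $b-\hat b\to\sum_{j>m}b_j\phi_j\ne0$ in probability. Since
\[\hat g(0)=\sum_iw(0,T_i)\epsilon_i+\Big\langle b-\hat b,\sum_iw(0,T_i)X_i\Big\rangle,\]
the ratio $\hat g(0)/\sigma_n$ has a nondegenerate normal limit, and $|\hat g(0)|\to\infty$ in probability.

\section{Conclusion}
Both theorems come from inequality (\ref{main}) below: a fixed $r$ gives consistency, and $r=\lceil m/2\rceil$ gives the rate. That inequality is deterministic, so it applies to any other smoother once $\|\hat S-S\|$ and $\|\hat\Delta-\Delta\|$ are bounded. With $m$ of order $k_n^{-2/(2\alpha+2\beta-1)}$, Theorem \ref{rate} bounds the squared errors by $O_p(k_n^{2(2\beta-1)/(2\alpha+2\beta-1)})$. We do not claim that this is optimal.

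\section*{Appendix}
Operators carry the operator norm. Rescale $K$ so that $K(0)=1$. From (C) we use only that $0\le K\le1$ and that $K$ vanishes on $[1,\infty)$. From (A) we use only that $E\|X\|^4\le\int EX^4<\infty$ and $E\epsilon^2<\infty$. Write $K_j(t)=K(\|t-T_j\|/h)$ and
\[\eta=\|\hat S-S\|+\|\hat\Delta-\Delta\|.\]

\begin{lemma}\label{mom}
Under (A), (C)--(E) and (I), $E\eta=O(k_n)$.
\end{lemma}
\textit{Proof.} For $t\in\mathcal T$ let $D(t)=2+\sum_{j\ge3}K_j(t)$. It is at least $\sum_jK_j(t)$ and is independent of the first two observations. Hence
\begin{equation}\label{inv}
\psi(h)^2\,E\frac1{D(t)^2}\le E\frac{K_1(t)K_2(t)}{D(t)^2}\le E\{w(t,T_1)w(t,T_2)\}\le\frac1{n(n-1)},
\end{equation}
because the $n(n-1)$ products $w(t,T_i)w(t,T_j)$, $i\ne j$, have the same law and sum to at most one.

Let $Z$ stand for either $X$ or $Y$, and put $\mu(t)=E(Z|T=t)$ and $R_i=Z_i-\mu(T_i)$. Then
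\[\tilde Z_1-R_1=\sum_jw_{1j}\{\mu(T_1)-\mu(T_j)\}-\sum_jw_{1j}R_j.\]
The first sum is $O(h^\gamma)$ by (D). In the second, the $R_j$ are independent and centered given $T_1,\ldots,T_n$. Also $K_1(T_1)=1$ gives $\sum_lK_l(T_1)\ge D(T_1)/2$, so $w_{1j}^2\le4K_j(T_1)/D(T_1)^2$. Applying (\ref{inv}) conditionally on the first two observations, we get
\begin{align*}
E\Big\|\sum_jw_{1j}R_j\Big\|^2&=E(w_{11}^2\|R_1\|^2)+(n-1)E(w_{12}^2\|R_2\|^2)\\
&\le\frac{4E\|R_1\|^2+4(n-1)E\{K_2(T_1)\|R_2\|^2\}}{n(n-1)\psi(h)^2}
=O\Big(\frac{\varphi(h)}{n\psi(h)^2}\Big).
\end{align*}
In the last step we integrated over $T_1$ first, which bounds $K_2(T_1)$ by $c_1\varphi(h)$ on average, and used $n\varphi(h)\to\infty$. By (I), $E\|\tilde Z_1-R_1\|^2=O(k_n^2)$.

Read $\otimes$ as scalar multiplication when $Z=Y$. By the Cauchy--Schwarz inequality,
\[E\|\tilde X_i\otimes\tilde Z_i-U_i\otimes R_i\|\le E(\|\tilde X_i-U_i\|\|\tilde Z_i\|)+E(\|U_i\|\|\tilde Z_i-R_i\|)=O(k_n).\]
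Finally, $n^{-1}\sum_iU_i\otimes R_i$ is an i.i.d.\ average with mean $S$ or $\Delta$. Its variance in Hilbert--Schmidt norm is at most $n^{-1}E(\|U_1\|^2\|R_1\|^2)$. This expectation is finite because $R_1$ is $U_1$ or $\langle b,U_1\rangle+\epsilon_1$, and $n^{-1}=O(k_n^2)$ because $\varphi(h)\le1/c_0$. \hfill$\Box$

\begin{lemma}\label{det}
If $\eta\le\lambda_m/2$ and $\lambda_r>\lambda_{m+1}$, then
\begin{equation}\label{main}
\|\hat b-b\|\le\frac{2(1+\|b\|)\eta}{\lambda_m}+\frac{2\eta}{\lambda_r-\lambda_{m+1}}\sum_{j\le r}|b_j|+\Big(\sum_{j>r}b_j^2\Big)^{1/2}.
\end{equation}
\end{lemma}
\textit{Proof.} Weyl's inequality for compact nonnegative operators states that $|\hat\lambda_j-\lambda_j|\le\|\hat S-S\|$ for all $j$. In particular $\hat\lambda_m\ge\lambda_m/2$. Let $Q$ be the projection onto the orthogonal complement of $\hat\phi_1,\ldots,\hat\phi_m$. By the definition of $\hat b$,
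\[\hat b-b=\sum_{j\le m}\frac{\langle\hat\Delta-\hat Sb,\hat\phi_j\rangle}{\hat\lambda_j}\hat\phi_j-Qb.\]
Since $\Delta=Sb$, we have $\|\hat\Delta-\hat Sb\|\le(1+\|b\|)\eta$, so the sum is bounded by the first term of (\ref{main}).

Next, $Q$ commutes with $\hat S$, so $\lambda_jQ\phi_j=\hat SQ\phi_j+Q(S-\hat S)\phi_j$. On the range of $Q$, the norm of $\hat S$ is $\hat\lambda_{m+1}\le\lambda_{m+1}+\eta$. Taking norms and using $\|Q\phi_j\|\le1$ gives
\begin{equation}\label{dk}
(\lambda_j-\lambda_{m+1})\|Q\phi_j\|\le2\eta.
\end{equation}
Insert this into $\|Qb\|\le\sum_{j\le r}|b_j|\|Q\phi_j\|+(\sum_{j>r}b_j^2)^{1/2}$. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{cons}.}
By Lemma \ref{mom}, $\eta=O_p(k_n)=o_p(\lambda_m)$. So for fixed $r$, (\ref{main}) holds with probability tending to one and its first two terms are $o_p(1)$. The third is arbitrarily small for large $r$. Thus $\|\hat b-b\|\to0$ in probability.

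For $\hat g$, let $a=nEK_1(t)\ge n\psi(h)\to\infty$. The sum $\sum_jK_j(t)$ has mean $a$ and variance at most $a$, so it exceeds $a/2$ with probability at least $1-4/a$. On that event, substituting the model into $\hat g$ and using (D) gives
\[|\hat g(t)-g(t)|\le O(h^\gamma)+\frac2a\Big|\sum_jK_j(t)\epsilon_j\Big|+\|\hat b-b\|\,\frac2a\sum_jK_j(t)\|X_j\|.\]
The first sum has second moment at most $aE\epsilon^2$, and the second has mean $aM_n(t)$. By (I) and (J),
\begin{equation}\label{g}
|\hat g(t)-g(t)|\le O_p(k_n)+O_p(1)\|\hat b-b\|,
\end{equation}
which tends to zero in probability. \hfill$\Box$

\bigskip
\noindent\textit{Proof of Theorem \ref{rate}.}
Take $r=\lceil m/2\rceil$. Summing the gaps in (H) over $j\ge m$ and over $r\le j\le m$ gives
\[\lambda_m\ge\frac{m^{-\alpha}}{C\alpha},\qquad\lambda_r-\lambda_{m+1}\ge\frac{m^{-\alpha}}{2C}.\]
Since $\beta>1$, we have $\sum_j|b_j|<\infty$ and $\sum_{j>r}b_j^2=O(m^{-2\beta+1})$. So (\ref{main}) gives $\|\hat b-b\|=O_p(k_nm^\alpha+m^{-\beta+1/2})$, and (\ref{g}) gives the same bound for $|\hat g(t)-g(t)|$. \hfill$\Box$

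\end{document}
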